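# The Exact Limit of Hessian-Action BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the "Hessian-action" update with which K-BFGS approximates the inverse of a layer's activation matrix $A$. It applies BFGS to the pair $s=Ha$, $y=As$, where $a$ is the mean activation. We ask what this update computes when $A$ and $a$ stay fixed, and we solve the resulting nonlinear iteration exactly. It has a matrix-valued conserved quantity, and both its iterates and its limit have closed forms. The limit is usually not $A^{-1}$. Generically, and up to interlacing, the eigenvalues $\mu\le2$ of $H_0A$ are left alone, while each $\mu>2$ is replaced by its Hölder conjugate $\mu/(\mu-1)$. Hence a single fixed vector yields $H_\infty\prec2A^{-1}$. For a power-law spectrum with $r$ large eigenvalues in dimension $d$ and a typical $a$, the bound $H_k\preceq3A^{-1}$ takes $O(r+\log d)$ updates. We also prove that repeated BFGS updating at a fixed point of a quadratic produces a descent step within $3r$ updates, whatever the condition number, and that the limit persists under small mini-batch noise.

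## 1 Introduction

We examine in this paper one component of the K-BFGS method of Goldfarb, Ren and Bahamou [1]. For a layer with inputs $a(i)\in\mathbb R^d$, let
$$A=\mathbb E_i[a(i)a(i)^\top]+\lambda_AI,\qquad a=\mathbb E_i[a(i)].$$
K-BFGS maintains an approximation $H$ to $A^{-1}$ by BFGS updates with $s=Ha$ and $y=As$. We call $a$ the *probe*. The choice is motivated by Theorem 1 of [1]: if $H$ is exact and $A$ then changes by a positive multiple of $aa^\top$, one update makes $H$ exact again.

However, $H$ need not be exact. The experiments in [1] are described as starting from $H=I$. Moreover, with large mini-batches the probe hardly varies, and in the first layer it varies only through sampling error. So the method keeps probing with nearly the same vector. What can BFGS learn about a $d\times d$ matrix in this way?

**Literature Review on the Convergence of Quasi-Newton Matrices.** The closest work is that of Guo and Lewis [3]. In studying BFGS without a line search, they ask when repeated updating at a fixed point yields a descent step. On a quadratic, their iteration is ours. Their Theorem 4.6 proves that descent eventually occurs, by showing that $H_ka\to A^{-1}a$. It gives no rate or iteration bound and does not identify the limit of $H_k$.

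Fletcher [4] showed that on a quadratic the eigenvalues of $H_kA$ move monotonically toward 1. Ge and Powell [5] proved that the matrices converge in the usual unit-step BFGS and DFP methods, and identified the limit for quadratics. There the probe is the current gradient, which changes at every step. The convergence proof in [1] replaces Hessian action by exact inversion. The sequel [2] keeps the mean probe.

Rates for approximating $A^{-1}$ by BFGS are known for random and greedy directions [6, 7, 8]. The best of these [8] needs $O(d\log(d\kappa))$ updates for a constant-factor approximation, where $\kappa$ is the condition number of $A$. Directions tailored to the spectrum of $H_kA$ can correct one eigenvalue per update [9]. Outside the quasi-Newton family, Nyström preconditioners [10] have a cost governed by an effective dimension.

We borrow several tools. The reflection $t\mapsto1/t$ of unstable eigenvalues is familiar in linear-quadratic control [11], and Stein equations are standard in the study of displacement structure [12]. Our interpolating polynomials follow the analysis of single-vector Krylov methods [13, 14]. Theorem 5 uses a Sturm-sequence argument and is similar in spirit to Gay's finite termination theorem for Broyden's method [15].

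**Our Contributions.** To our knowledge, the following results are new:

1. A conservation law for BFGS with a fixed probe (Theorem 1);
2. The limit matrix and the exact convergence rate, together with a threshold at 2 that holds for the whole convex Broyden family (Theorem 2);
3. A closed form for every iterate (Theorem 3);
4. An iteration bound with no explicit dependence on $d$ or $\kappa$, which is nearly optimal for power-law spectra (Theorem 4);
5. A bound of $3r$ updates for the question of Guo and Lewis on quadratics, sharp up to a factor 3 (Theorem 5);
6. Stability of the limit under mini-batch noise (Theorem 6).

## 2 "Hessian action" BFGS with a Fixed Probe

> **Algorithm 1.** Hessian action with a fixed probe
>
> **Require:** $A\succ0$, $H_0\succ0$, $a\ne0$, and $\phi_k\in[0,1]$
>
> **for** $k=0,1,\dots$ **do**
> 1. Set $s_k=H_ka$ and $y_k=As_k$.
> 2. Form the BFGS and DFP updates of $H_k$ with $(s_k,y_k)$.
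> 3. Set $H_{k+1}=\phi_kH^{\rm BFGS}+(1-\phi_k)H^{\rm DFP}$.

Unless we say otherwise, $\phi_k=1$. We write $B_k=H_k^{-1}$ and denote the eigenvalues of $H_0A$ by $\mu_1\ge\dots\ge\mu_d$. Norms are Euclidean or spectral.

**Normalization.** Replace $H_k$ by $A^{1/2}H_kA^{1/2}$, and $a$ by the unit vector along $A^{-1/2}a$. This gives a run of Algorithm 1 with $A=I$ and $\|a\|=1$. All proofs, and all formulas in which $A$ does not appear, use these coordinates. Let
$$u_k=\frac{s_k}{\|s_k\|},\quad Q_k=I-u_ku_k^\top,\quad \Pi=I-aa^\top,\quad h_k=a^\top H_ka,\quad e_k=a-s_k.$$
Dropping the index $k$, the two updates are
$$H^{\rm BFGS}=QHQ+uu^\top,\qquad H^{\rm DFP}=H-\frac{Huu^\top H}{u^\top Hu}+uu^\top=(QBQ+uu^\top)^{-1}.\tag{1}$$
Since $B_ks_k=a$, BFGS also has the form
$$B_{k+1}=K_k+u_ku_k^\top,\qquad K_k=B_k-aa^\top/h_k,\qquad K_ku_k=0.\tag{2}$$

**A Conservation Law.** For $H\succ0$, define
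$$\mathcal I(H)=aa^\top+\Pi(2H^{-1}-I)^2\Pi.$$

**Theorem 1.** *$\mathcal I(H_k)=\mathcal I(H_0)$ for all $k$.*

*Proof.* Since $K_ku_k=0$ and $\|u_k\|=1$, we have $B_{k+1}^2-B_{k+1}=K_k^2-K_k$. Hence $(2B_{k+1}-I)^2=(2K_k-I)^2$. Multiply by $\Pi$ on both sides and use $K_k\Pi=B_k\Pi$. ∎

**Classical Properties.** The next lemma is essentially contained in [3, 4].

**Lemma 1.** *For any $\phi_k\in[0,1]$:*

*(a) The $i$th largest eigenvalue of $H_{k+1}$ lies between 1 and that of $H_k$. In particular, the ordered eigenvalues converge, and $H_k$ and $B_k$ are bounded.*

*(b) $e_{k+1}=(I-H_{k+1})e_k$, and $e_k\to0$.*

*Proof.* (a) For symmetric $X$, Cauchy interlacing places the $i$th eigenvalue of $QXQ$ between 0 and that of $X$. Take $X=H-I$ for BFGS and $X=B-I$ for DFP. The general case follows from $H^{\rm DFP}\preceq H_{k+1}\preceq H^{\rm BFGS}$.

(b) The identity follows from $H_{k+1}s_k=s_k$. Let $\Psi(H)=\operatorname{tr}(H+H^{-1})$. By (1), (2) and Cauchy–Schwarz, each of BFGS and DFP decreases $\Psi$ by at least
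$$u_k^\top(H_k+B_k-2I)u_k=e_k^\top H_ke_k/\|s_k\|^2.$$
Since $\Psi$ is convex, so does any convex combination. These decrements are summable, so $e_k\to0$ by (a). ∎

By (1) and Lemma 1(a), there are bounded $2\times2$ matrices $\Theta_k$ with
$$H_{k+1}-H_k=Y_k\Theta_kY_k^\top,\qquad Y_k=[u_k,\ H_ku_k].\tag{3}$$
Let $\mathcal K=\operatorname{span}\{H_0^ja:j\ge0\}$. By (3) and induction, every $H_k$ preserves $\mathcal K$ and agrees with $H_0$ on $\mathcal K^\perp$.

## 3 The Limit of $H_k$

**AS. 1.** *No eigenvector of $H_0A$ with eigenvalue at least 2 is orthogonal to $a$.*

This holds for almost every $a$ when those eigenvalues are simple. It always holds after restriction to $\mathcal K$. Consequently, the next theorem determines the BFGS limit for every input.

**Theorem 2.** *Suppose that AS.1 holds.*

*(a) For any $\phi_k\in[0,1]$, $\lim_k\lambda_{\max}(H_kA)\le2$.*

*(b) For BFGS, $H_k$ converges to*
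$$H_\infty=2\Big(I+\big[aa^\top+\Pi(2B_0-I)^2\Pi\big]^{1/2}\Big)^{-1}\prec2I.\tag{4}$$

*(c) For BFGS, $\lim_k\|e_k\|^{1/k}=\rho$, where $\rho=\|(I-H_\infty)|_{\mathcal K}\|<1$.*

The proof tracks the component of the probe in each moving eigenspace.

**Lemma 2.** *For any $\phi_k\in[0,1]$:*

*(a) If $H_kv=\mu v$ with $\mu\ne1$ and $v\perp a$, then $H_0v=\mu v$.*

*(b) Let $\mu\neq1$ be the limit of an ordered eigenvalue of $H_k$. For large $k$, let $P_k$ be the spectral projector of $H_k$ for all the eigenvalues tending to $\mu$. Then*
$$\|P_{k+1}a\|=(|\mu-1|+o(1))\,\|P_ka\|.$$

*Proof.* (a) Suppose $H_{k+1}v=\mu v$. Then $v\perp u_k$, because $H_{k+1}u_k=u_k$. Also $v\perp B_ku_k$, because $B_ku_k$ is parallel to $a$. Thus $Y_k^\top B_kv=0$, and (3) gives $H_{k+1}B_kv=v$. Hence $B_kv=v/\mu$. Now induct downward.

(b) We use the Davis–Kahan theorem [16] in the following form. Let $P,P'$ be spectral projectors of equal rank of symmetric matrices $H,H'$. Suppose that the spectrum of $H$ on the range of $P$ lies within distance $\gamma$ of $\mu$, and that the spectrum of $H'$ on $\ker P'$ lies at distance at least $2\gamma$ from $\mu$. Then $\|P'-P\|\le\|(H'-H)P\|/\gamma$.

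This applies to $H_k,H_{k+1}$ for a fixed $\gamma>0$ and all large $k$. Since $P_k$ commutes with $H_k$, we have $\|P_kY_k\|=O(\|P_ka\|)$. By (3), therefore, $\|P_{k+1}-P_k\|=O(\|P_ka\|)$. Since $P_{k+1}s_k=0$,
$$P_{k+1}a=P_{k+1}e_k=(I-H_k)P_ka+(P_{k+1}-P_k)e_k.$$
The claim follows because $e_k\to0$. ∎

*Proof of Theorem 2.* (a) Suppose that the limit is $\mu>2$. Since $\|P_ka\|\le1$, Lemma 2(b) forces $P_ka=0$ for large $k$. Then $H_k$ has an eigenvector orthogonal to $a$ with eigenvalue above 2. By Lemma 2(a), so does $H_0$, contrary to AS.1.

(b) By (2), $\Pi B_k\Pi$ is nondecreasing. It is bounded, so it converges. Also $B_ka-a=B_ke_k\to0$. Hence $B_k\to B_\infty$, where $B_\infty a=a$. By Theorem 1,
$$(2B_\infty-I)^2=\mathcal I(H_\infty)=\mathcal I(H_0).$$
By (a), $2B_\infty-I\succeq0$, so it equals $\mathcal I(H_0)^{1/2}$. Finally, $\mathcal I(H_0)$ is singular only if $H_0v=2v$ for some nonzero $v\perp a$, which AS.1 excludes.

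(c) Restrict to $\mathcal K$. Then $\rho<1$ by (b), and $\limsup\|e_k\|^{1/k}\le\rho$ by Lemma 1(b). If $\rho>0$, choose an eigenvalue $\mu$ of $H_\infty$ with $|\mu-1|=\rho$. No eigenvector of $H_0$ in $\mathcal K$ is orthogonal to $a$, so $P_ka\ne0$ by Lemma 2(a). Lemma 2(b) then gives $\|P_ka\|^{1/k}\to\rho$. It remains to note that $\|e_k\|\ge\|P_ke_k\|=(\rho+o(1))\|P_ka\|$. ∎

**Folding of the Spectrum.** Replace each $\mu_i>2$ by $\mu_i/(\mu_i-1)$, leave the other $\mu_i$ unchanged, and sort the results as $\nu_1\ge\dots\ge\nu_d$.

**Corollary 1.** *Under AS.1, the eigenvalues of $H_\infty A$ are 1 and numbers $\lambda_i\in[\nu_{i+1},\nu_i]$, $i=1,\dots,d-1$. In particular:*

*(a) If $H_0\succeq cA^{-1}$ with $0<c\le1$, then $cA^{-1}\preceq H_\infty\prec2A^{-1}$.*

*(b) If $H_0\succeq cA^{-1}$ with $c>2$, then $A^{-1}\preceq H_\infty\preceq\frac c{c-1}A^{-1}$.*

*(c) $H_\infty=A^{-1}$ is possible only if $\operatorname{rank}(H_0-A^{-1})\le2$.*

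*Proof.* Apply Cauchy interlacing to the compression of $(2B_0-I)^2$ to $a^\perp$. The decreasing map $x\mapsto2/(1+\sqrt x)$ sends $(2/\mu-1)^2$ to $\mu$ if $\mu\le2$, and to $\mu/(\mu-1)$ otherwise. With (4), this proves the first claim, (a) and (b). In (c), interlacing forces $\nu_2=\dots=\nu_{d-1}=1$, and only $\mu=1$ is folded to 1. ∎

For K-BFGS with $H_0=I$ and $\lambda_A\le1$, the spectrum of $H_\infty A$ therefore lies in $[\lambda_A,2)$ under AS.1, however large the activations are. Part (b) shows that a larger initial overestimate gives a better guarantee for the limit.

## 4 A Closed Form for the Iterates

The usual compact representation of BFGS [17] is written in terms of the vectors $s_j$, which are themselves generated by the nonlinear recursion. With a fixed probe, they can be eliminated.

Let $T=I-H_0$. Define $Z_k\in\mathbb R^{d\times k}$ and $\Gamma_k\in\mathbb R^{k\times k}$ by
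$$Z_k=[(I-T)a,\ \dots,\ (I-T^k)a],\qquad(\Gamma_k)_{ij}=\sum_{l=1}^{\min(i,j)}s_0^\top T^{i+j-2l}s_0.$$
Fix an orthonormal eigenbasis of $H_0$. Let $a_i$ and $w_i=\mu_ia_i$ be the coordinates of $a$ and $s_0$, and let $t_i=1-\mu_i$. For a real polynomial $q$, let $D_q(t)$ be the Euclidean norm of the coefficient vector of the polynomial $\zeta\mapsto(q(\zeta)-q(t))/(\zeta-t)$.

**Theorem 3.** *Each $\Gamma_k$ is positive definite. Put $\tilde B_0=B_0$ and $\tilde B_k=B_0+Z_k\Gamma_k^{-1}Z_k^\top$. For every $k\ge1$,*
$$B_k=\tilde B_k-\frac{aa^\top}{a^\top\tilde B_{k-1}^{-1}a}.\tag{5}$$
*Moreover, for every $v\perp a$,*
$$v^\top B_kv=v^\top B_0v+\max_{\deg q\le k}\Big\{2v^\top q(T)a-\sum_iw_i^2D_q(t_i)^2\Big\}.\tag{6}$$

*Proof.* Let $U=[u_0,\dots,u_{k-1}]$, and write $U^\top U=I+N+N^\top$ with $N$ strictly upper triangular. Summing (2) gives
$$B_j=B_0+\sum_{i<j}u_iu_i^\top-\gamma_jaa^\top,\qquad\gamma_j=\sum_{i<j}1/h_i.\tag{7}$$
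Since $B_ju_j$ is parallel to $a$, we get $B_0U+UN=ac^\top$ for some $c\in\mathbb R^k$. Multiplying by $H_0=I-T$ yields $U(I+N)=TUN+s_0c^\top$.

Put $W=U(I+N)^{-1}$, $F=N(I+N)^{-1}$ and $b^\top=c^\top(I+N)^{-2}$. Since $U^\top U=(I+N)^\top(I+N)-N^\top N$, we have
$$W=TWF+s_0b^\top,\qquad W^\top W=I-F^\top F,\qquad F^k=0.$$
Iterating the first identity gives $W=VL$, where $V=[s_0,\dots,T^{k-1}s_0]$ and $L$ has rows $b^\top,b^\top F,\dots,b^\top F^{k-1}$. Note that $LF=JL$, where $J$ is the shift matrix with ones on the superdiagonal. The second identity telescopes:
$$I=\sum_{l<k}(WF^l)^\top(WF^l)=L^\top\Big[\sum_{l<k}(VJ^l)^\top(VJ^l)\Big]L=L^\top\Gamma_kL.$$
Thus $L$ is invertible, $\Gamma_k\succ0$, and $LL^\top=\Gamma_k^{-1}$. Also
$$U=W(I-F)^{-1}=V(I-J)^{-1}L=Z_kL.$$
Hence $UU^\top=Z_k\Gamma_k^{-1}Z_k^\top$, and (7) gives $\tilde B_k=B_k+\gamma_kaa^\top$. By the Sherman–Morrison formula, $1/(a^\top\tilde B_{k-1}^{-1}a)=1/h_{k-1}+\gamma_{k-1}=\gamma_k$. This proves (5).

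For (6), start from
$$v^\top Z_k\Gamma_k^{-1}Z_k^\top v=\max_x\{-2v^\top Z_kx-x^\top\Gamma_kx\},$$
and let $q(t)=\sum_{i=1}^kx_it^i$. Then $-v^\top Z_kx=v^\top q(T)a$. The $i$th coordinate of $VJ^lx$ is $w_i$ times the coefficient of $\zeta^l$ in $(q(\zeta)-q(t_i))/(\zeta-t_i)$. Hence $x^\top\Gamma_kx=\sum_iw_i^2D_q(t_i)^2$. A constant term in $q$ affects neither expression. ∎

## 5 Convergence Analysis

We now give three non-asymptotic results for BFGS. Their proofs are in the appendix.

**Removing Large Eigenvalues.** Let $\omega_i=\mu_ia_i^2/h_0$, so that $\sum_i\omega_i=1$. If the original $H_0$ is a multiple of the identity, then $\omega_i$ is the squared cosine between the original probe and the $i$th eigenvector of $A$. Fix $\sigma\ge2$, and suppose that exactly $r\ge1$ of the $\mu_i$ exceed $\sigma$.

**AS. 2.** *There are $g,\omega>0$ such that $\mu_i\ge(1+g)\mu_{i+1}$ for $i<r$, and $\omega_i\ge\omega$ for $i\le r$.*

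Some such assumption is needed. A repeated eigenvalue has an eigenvector in $\mathcal K^\perp$, where nothing is ever corrected.

**Theorem 4.** *There is an absolute constant $C$ such that, under AS.2 and for any $\epsilon\in(0,1]$, we have $H_k\preceq(1+\epsilon)\sigma A^{-1}$ whenever*
$$k\ge\frac C\epsilon\Big(r\log\Big(2+\frac1{rg}\Big)+\log\frac1{\omega\epsilon}\Big).$$

**Obtaining a Descent Step.** Let $f(x)=\frac12x^\top Ax-a^\top x$. Then $s_k$ is the unit quasi-Newton step from $x=0$, and Algorithm 1 is the procedure of Guo and Lewis [3, Algorithm 4.1], continued indefinitely.

**Theorem 5.** *Suppose that exactly $r\ge 0$ eigenvalues of $H_0A$ are at least 2. Then $f(s_k)<f(0)$ for some $k\le3r$. For every $r\ge1$, there is an instance with $f(s_k)\ge f(0)$ for all $k<r$.*

Neither AS.1 nor AS.2 is needed here.

**Mini-batch and Moving Average.** In K-BFGS, step $j$ uses estimates $\hat A_j\succ0$ and $\hat a_j\ne0$. Let $\hat H_j$ be the resulting BFGS matrices, with $\hat H_0=H_0$. Put
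$$\delta_j=\|\hat A_j-A\|+\|\hat a_j-a\|,\qquad\Delta_k=\max_{j<k}\delta_j+\sum_{j<k}\delta_j^2.$$

**Theorem 6.** *Under AS.1, there are $c,C>0$ and $\theta\in(0,1)$, depending only on $(A,a,H_0)$, such that*
$$\|\hat H_k-H_\infty\|\le C(\theta^k+\Delta_k)\qquad\text{whenever }\Delta_k\le c.$$

Thus errors accumulate only through their squares. Consider the first layer, with mini-batches of size $m$ drawn uniformly with replacement from a finite dataset. Let the moving average start at its full-data value, as in [1]. Then $\mathbb E\delta_j^2=O(1/m)$, uniformly in $j$. Consequently, the first-layer matrix of the implemented method tends in probability to (4) as $k\to\infty$ and $k/m\to0$. We make no claim for $k$ of order $m$ or larger, when the noise may have supplied new directions.

## 6 Examples

**An Exact Orbit.** Take $A=I$ and $a=(1,0)^\top$. Let $(B_0)_{11}=1$, and denote the second row of $B_k$ by $(b_k,c_k)$. The recursion (2) gives Table 1.

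*Table 1: A run in dimension two*

| $k$ | 0 | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $b_k$ | $3/20$ | $-1/4$ | $3/20$ | $-9/164$ | $0$ |
| $c_k$ | $3/10$ | $1/2$ | $7/10$ | $61/82$ | $3/4$ |

Every column lies on the circle $b^2+(c-\frac12)^2=\frac1{16}$, as Theorem 1 requires. The largest eigenvalue of $H_k$ falls from about $3.71$ to $4/3$, and $\rho=1/3$.

**Power-law Spectra.** Let $A$ have eigenvalues proportional to $j^{-\alpha}$ for a fixed $\alpha>0$, and let $H_0$ be a multiple of the identity. Take $\sigma=2$. Then AS.2 holds with $g=\alpha/r$. Suppose that $\omega\ge d^{-5}$, which is true for all but a fraction $O(1/d)$ of probe directions. Theorem 4 with $\epsilon=1/2$ gives $H_k\preceq3A^{-1}$ after $O(r+\log d)$ updates.

Conversely, (1) and interlacing give $\lambda_{\max}(H_kA)\ge\mu_{k+1}$ for $k<d$ and *any* BFGS directions. At least $(2/3)^{1/\alpha}r-1$ of the $\mu_i$ exceed 3. So no choice of directions from the same $H_0$ does better by more than a constant factor and an additive $O(\log d)$.

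If we start from $H_0=I/\lambda_{\min}(A)$, Lemma 1(a) also gives $H_k\succeq A^{-1}$. Table 2 compares the resulting guarantees. The earlier bounds hold for every spectrum, whereas ours uses AS.2.

*Table 2: Updates that guarantee a factor-3 approximation of $A^{-1}$ in this example*

| BFGS directions | Updates |
|---|---|
| Greedy coordinate [7] or uniformly random [8] | $O(d\kappa\log(d\kappa))$ |
| Random, scaled by a square factor of $H_k$ [8] | $O(d\log(d\kappa))$ |
| One fixed probe (Theorem 4) | $O(d)$ |

## 7 Conclusion

With a fixed probe, Hessian-action BFGS is exactly solvable. It generically folds the spectrum of $H_0A$ at 2, so it controls the large eigenvalues of the activation matrix without inverting that matrix. Our results assume exact arithmetic and fixed or nearly fixed statistics. They do not cover hidden layers whose activations drift substantially during training.

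## A Convergence: Proofs of Theorems 4–6

### Proof of Theorem 4

Fix a unit vector $v\perp a$, with coordinates $v_i$ in the eigenbasis of $H_0$. Put
$$\tau=(1+\epsilon/2)\sigma,\qquad S=\{i:\mu_i>\tau\},\qquad X=\sum_{i\in S}(1-2/\mu_i)v_i^2\le1.$$

**The test polynomial.** Let $p(t)=t^n\ell(t)$, where $\deg\ell\le r-1$ and
$$w_ip(t_i)=(1-2/\mu_i)v_i\quad(i\in S),\qquad p(t_i)=0\quad(i\le r,\ i\notin S).$$
Set $q(t)=(1-t)p(t)$ and $k=n+r$, and define
$$\eta=\max_{|\zeta|\le\sigma-1}|p(\zeta)|,\qquad\delta=\eta\sqrt{h_0\sigma}.$$

For distinct $i,j\le r$, AS.2 gives
$$\frac{\mu_j}{|\mu_i-\mu_j|}\le\frac{1+g|i-j|}{g|i-j|}\le\frac{r+1/g}{|i-j|}.$$
On the disc $|\zeta|\le\sigma-1$, we have $|\zeta-t_j|\le2\mu_j$ for $j\le r$. Therefore
$$\prod_{j\le r,\,j\ne i}\frac{|\zeta-t_j|}{|t_i-t_j|}\le\frac{(2(r+1/g))^{r-1}}{(i-1)!\,(r-i)!}\le\Lambda:=\Big(4e\Big(1+\frac1{rg}\Big)\Big)^r.$$
Recall that $w_i^2=h_0\mu_i\omega_i$. For $i\in S$, we thus have $|p(t_i)|\le|v_i|/\sqrt{h_0\sigma\omega}$, and $|\zeta/t_i|\le\sigma/\tau$ on the disc. Lagrange's formula for $\ell$ gives
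$$\delta\le\sqrt{r/\omega}\;\Lambda\,(1+\epsilon/2)^{-n}.$$
Choose
$$n=\Big\lceil\frac8\epsilon\log\frac{960\,r^{3/2}\Lambda}{\epsilon^2\sqrt\omega}\Big\rceil.$$
Since $1+\epsilon/2\ge e^{\epsilon/4}$ and $n+r\le(8r/\epsilon)e^{n\epsilon/8}$, we obtain $k\delta\le\epsilon/120$.

**The linear term in (6).** We have $q(T)a=p(T)s_0$. For $j>r$, we have $|t_j|\le\sigma-1$, and $\sum_{j>r}w_j^2\le h_0\sigma$. Hence
$$v^\top q(T)a\ge X-\delta.$$

**The quadratic term in (6).** Let $j>r$. For $\zeta$ on the unit circle, the divided difference of $q$ at $\zeta$ and $t_j$ is bounded by the maximum of $|q'|$ on the disc of radius $\sigma-1$. Parseval's identity and Bernstein's inequality give
$$D_q(t_j)\le\frac k{\sigma-1}\max_{|\zeta|\le\sigma-1}|q(\zeta)|\le2k\eta.$$

Now let $j\le r$, so that $|t_j|>1$. The divided difference is obtained from
$$(q(t_j)-q(\zeta))\sum_{l<k}\zeta^lt_j^{-l-1}$$
by deleting the terms of degree at least $k$. The coefficient vector of $q$ has norm at most $2\eta$, so
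$$D_q(t_j)\le\frac{|q(t_j)|}{\sqrt{t_j^2-1}}+\frac{2k\eta}{|t_j|}.$$
Since $t_j^2-1=\mu_j(\mu_j-2)$, the interpolation conditions give $\sum_{j\le r}w_j^2q(t_j)^2/(t_j^2-1)=X$. Since $\mu_j/t_j^2\le2\le\sigma$ for $j\le r$, we also have
$$\sum_{j\le r}w_j^2/t_j^2+\sum_{j>r}w_j^2\le h_0\sigma.$$
By Minkowski's inequality,
$$\sum_jw_j^2D_q(t_j)^2\le(\sqrt X+2k\delta)^2\le X+8k\delta.$$

**The bound on $a^\perp$.** Insert the polynomial $(2/\sigma)q$ in (6). Since $2/\sigma\le1$,
$$v^\top B_kv\ge\sum_i\frac{v_i^2}{\mu_i}+\frac2\sigma(X-10k\delta).$$
For $i\in S$, the coefficient of $v_i^2$ on the right is a convex combination of $1/2$ and $2/\sigma$, so it is at least $1/\tau$. For $i\notin S$, it is $1/\mu_i\ge1/\tau$. Thus
$$v^\top B_kv\ge\frac1\sigma\Big(\frac1{1+\epsilon/2}-\frac\epsilon6\Big)\ge\frac1{(1+\epsilon)\sigma}.$$

**The bound on the whole space.** Given $x\perp u_k$, put $z=x-(a^\top x/a^\top u_k)u_k$. Then $z\perp a$ and $\|z\|\ge\|x\|$. By (2),
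$$x^\top B_{k+1}x=z^\top K_kz=z^\top B_kz\ge\frac{\|x\|^2}{(1+\epsilon)\sigma}.$$
Since $B_{k+1}u_k=u_k$, it follows that $H_{k+1}\preceq(1+\epsilon)\sigma I$. Lemma 1(a) extends this to all later iterates, and $n+r+1$ has the stated order. ∎

### Proof of Theorem 5

Let $c_k=(a^\top u_k)^2=h_k^2/\|s_k\|^2$. Call step $k$ *null* if $f(s_k)\ge f(0)$, which is equivalent to $h_k\ge2c_k$. By (1), we always have $h_{k+1}\ge c_k$.

Choose $\sigma\in(1.9,2)$ such that none of $H_0,\dots,H_{3r}$ has an eigenvalue in $[\sigma,2)$. Then $\lambda:=\sigma^2/(\sigma-1)<4.1$. For $k\le3r$, let $n_k$ count the eigenvalues of $H_k$ above $\sigma$, and put
$$\chi_k=\det(I-\sigma B_k),\qquad\psi_k=a^\top(I-\sigma B_k)^{-1}a.$$
Then $n_0=r$, the $n_k$ are nonincreasing by Lemma 1(a), and $\chi_k$ has sign $(-1)^{d-n_k}$. For $k<3r$, let $\xi_k=\chi_{k+1}/((\sigma-1)\chi_k)$.

By (2) and the determinant lemma,
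$$\chi_{k+1}=(1-\sigma)\det(I-\sigma K_k)=(1-\sigma)\chi_k(1+\sigma\psi_k/h_k).$$
Hence $\sigma\psi_k=-h_k(1+\xi_k)$. By (2) and the Sherman–Morrison formula,
$$\psi_{k+1}=a^\top(I-\sigma K_k)^{-1}a-\frac{\sigma c_k}{\sigma-1}=-\frac{\psi_k}{\xi_k}-\frac{\sigma c_k}{\sigma-1}.$$
Eliminating $\psi$ gives
$$h_{k+1}(1+\xi_{k+1})+h_k(1+1/\xi_k)=\lambda c_k.$$
So if step $k$ is null and $\xi_k,\xi_{k+1}>0$, then
$$\xi_{k+1}+2/\xi_k\le\lambda-3<1.1.\tag{8}$$

Suppose that steps $k$ and $k+1$ are null, where $k+3\le3r$, and that $n_{k+3}=n_k$. Then $\xi_k,\xi_{k+1},\xi_{k+2}>0$. Applying (8) twice gives $\xi_{k+1}<1.1$ and $2/\xi_{k+1}<1.1$, which is impossible. Hence $n_{k+3}<n_k$.

If all steps before $3r$ are null, it follows that $n_{3r}=0$, so $H_{3r}\prec2I$. Then $\|s_{3r}\|^2<2h_{3r}$, and step $3r$ is not null.

For the lower bound, let $d=r$ and $H_0=tM$, where $M\succ0$ and $a,Ma,\dots,M^{d-1}a$ are linearly independent. Let $R_k$ be the orthogonal projector onto the complement of $\mathcal L_k=\operatorname{span}(Ma,\dots,M^ka)$. We claim that $H_k/t\to R_kMR_k$ as $t\to\infty$, for $k\le d$. This is clear for $k=0$.

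Suppose it holds for some $k<d$. Since $R_ka\ne0$, the vector $R_kMR_ka$ is nonzero, and it spans $\mathcal L_{k+1}\cap\mathcal L_k^\perp$. Hence $Q_kR_k\to R_{k+1}$, and (1) gives the claim for $k+1$.

For every $k<d$, therefore, $\|s_k\|^2$ has order $t^2$, while $h_k=O(t)$. For large $t$, all these steps are null and all eigenvalues of $H_0$ exceed 2. ∎

### Proof of Theorem 6

By (4), we can fix $\theta,\theta'$ with $\|I-H_\infty\|<\theta<\theta'<1$. Let $\mathcal N_\theta=\{H=H^\top:\|I-H\|\le\theta\}$ and $e(H)=a-Ha$.

Let $H^+$ be the update of $H\in\mathcal N_\theta$ with data $(\hat A,\hat a)$ at distance $\delta$ from $(I,a)$. We claim that there is a constant $C_1$ such that, for small $\delta$, we have $H^+\in\mathcal N_{\theta'}$ and
$$\|e(H^+)\|\le\theta\|e(H)\|+C_1\delta,\tag{9}$$
$$\|\mathcal I(H^+)-\mathcal I(H)\|\le C_1\delta(\delta+\|e(H)\|).\tag{10}$$
We also claim that, for every $H\in\mathcal N_{\theta'}$,
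$$\|H-H_\infty\|\le C_1\big(\|e(H)\|+\|\mathcal I(H)-\mathcal I(H_0)\|\big).\tag{11}$$

The update is smooth in $(H,\hat A,\hat a)$ near the compact set $\mathcal N_\theta\times\{(I,a)\}$. So the inclusion and (9) follow from Lemma 1.

For (10), write $B=H^{-1}$ and $R=2B-I$, and first suppose that $Ha=a$. The two rank-one terms in $B^+-B$ lie along $\hat a$ and $\hat AH\hat a$, and both vectors equal $a+O(\delta)$. Hence $\Pi(B^+-B)\Pi=O(\delta^2)$ and $\Pi B^+a=O(\delta)$, while $\Pi Ba=0$. The identity
$$\Pi R^2\Pi=(\Pi R\Pi)^2+(\Pi Ra)(\Pi Ra)^\top$$
then shows that $\mathcal I(H^+)-\mathcal I(H)=O(\delta^2)$.

For general $H$, this smooth difference vanishes at $\delta=0$ by Theorem 1. We have just shown that its derivative in $(\hat A,\hat a)$ at $(I,a)$ vanishes when $Ha=a$. Every $H\in\mathcal N_\theta$ lies within $2\|e(H)\|$ of such a matrix in $\mathcal N_\theta$, namely $\Pi H\Pi+aa^\top$. So the derivative is $O(\|e(H)\|)$, and Taylor's theorem gives (10).

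For (11), note that $Ra=a+2Be(H)$, so $R^2=\mathcal I(H)+O(\|e(H)\|)$. Also $(2B_\infty-I)^2=\mathcal I(H_0)$. Both $R$ and $2B_\infty-I$ are bounded below by $\frac{1-\theta'}{1+\theta'}I$. The square root and the inverse are Lipschitz on uniformly positive definite matrices, which gives (11).

Now fix $k_0$ such that $H_{k_0}$ is interior to $\mathcal N_\theta$ and
$$C_1\|e_{k_0}\|\le\tfrac12(\theta-\|I-H_\infty\|).$$
If $c$ is small, smoothness gives $\hat H_j=H_j+O(\Delta_k)$ for $j\le\min(k,k_0)$. This settles $k\le k_0$, after enlarging $C$. For $k>k_0$, it gives $\hat H_{k_0}\in\mathcal N_\theta$ and $\mathcal I(\hat H_{k_0})=\mathcal I(H_0)+O(\Delta_k)$.

Suppose inductively that $\hat H_{k_0},\dots,\hat H_{j-1}\in\mathcal N_\theta$, where $j\le k$. By (9), for $k_0\le i\le j$,
$$\|e(\hat H_i)\|\le\theta^{i-k_0}\|e(\hat H_{k_0})\|+C_1\sum_{l=k_0}^{i-1}\theta^{i-1-l}\delta_l.$$
Using $2\delta_i\delta_l\le\delta_i^2+\delta_l^2$, we get $\sum_{i=k_0}^{j-1}\delta_i\|e(\hat H_i)\|=O(\Delta_k)$, uniformly in $j$ and $k$. Summing (10) and applying (11) yields
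$$\|\hat H_j-H_\infty\|\le C_1\theta^{j-k_0}\|e_{k_0}\|+O(\Delta_k).$$
For small $c$, this places $\hat H_j$ in $\mathcal N_\theta$ and closes the induction. The case $j=k$ is the theorem. ∎
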